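# Trees on Trees by One Product: A Short Proof of the Overlay Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In an overlay optimization problem, the solution of an "overlay" subproblem must lie inside the solution of a "base" subproblem. Balakrishnan, Magnanti, and Mirchandani bounded the worst-case performance of a composite heuristic, and of the LP relaxation, when the two subproblems have proportional costs and completing an overlay solution costs at most the optimal base value. Both bounds equal 4/3 when the subproblem methods and relaxations are exact. We prove these theorems, for arbitrary subproblem guarantees, by multiplying two inequalities. The cost ratio cancels from the product, and the arithmetic–geometric mean inequality finishes the proof, so no worst-case parameters need to be found. Applied to each commodity, the same step gives their bound $1+K/(2\sqrt K+1)$ for connected $K$-commodity uncapacitated network design with proportional costs. For their recursive heuristic, it also extends that bound to cost ratios that vary by commodity.

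## Introduction

A planner who must give basic service to all customers, and better service to a few, can proceed in either order. One plan builds an inexpensive basic network and upgrades all of it. The other builds the high-grade network first and extends it with basic facilities. The first plan is good when upgrading is cheap, and the second when upgrading is expensive. Balakrishnan, Magnanti, and Mirchandani [1994b], hereafter BMM, showed that for proportional costs, under a natural completion assumption, the cheaper plan has a guarantee that does not depend on the price of upgrading.

Their proof writes the performance ratio as a function of two instance parameters and maximizes over each in turn. It distinguishes three cases, uses derivatives, and is then repeated for the LP relaxation. We start from the same elementary cost estimates and remove the maximization. Each plan limits the amount spent above the cost of the basic network, and the product of the two limits no longer involves the price of upgrading. The resulting argument consists of displays (2.3) to (2.5).

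## 1. Problem statement and outline

Let $X\subseteq Y\subseteq\mathbb R^m_+$ be nonempty sets of **base** and **overlay** solutions. Given **base costs** $a\ge0$ and **overlay costs** $b\ge0$, we consider

**Problem [P]**

$$Z^*=\min\{ax+by:\ x\in X,\ y\in Y,\ y\le x\}. \tag{1.1}$$

The **total costs** are $c=a+b$. For a cost vector $g\ge 0$, the two subproblems have values

$$Z_B(g)=\min\{gx:x\in X\},\qquad Z_O(g)=\min\{gy:y\in Y\}.$$

As in BMM, all minima are assumed to be attained. Costs are **proportional** if $c=ra$ for some $r\ge1$. Writing $q=1-1/r\in[0,1)$, we then have

$$a=(1-q)c,\qquad b=qc. \tag{1.2}$$

Section 2 proves BMM's main result, their Theorem 1, and its LP counterpart, their Theorem 2. Section 3 uses the same step to obtain their network design Theorems 4, 5, and 8. We do not revisit their other bounds or their tightness examples. All numbering and comparisons refer to the 1994 working paper rather than the 1996 journal text.

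We close this section with the related work. The model, the heuristics, and the estimates of Section 2.2 are due to BMM, who generalized their earlier analysis of two-level network design (Balakrishnan et al. [1994a]; see also the survey by Magnanti and Wolsey [1994]). Karpinski et al. [2005] obtain improved constants for two-rate multicast trees by using properties of particular Steiner tree algorithms.

The shortest earlier argument that we know is that of Ahmed et al. [2018, Theorem 2.1]. For two-level Steiner trees, they average the two upper bounds with weights 2/3 and 1/3. This covers the case $r=2$ with equal subproblem guarantees. Averaging extends to the general theorem, but the weights then depend on $r$ and on the guarantees, a separate case arises where one weight turns negative, and the result must still be maximized over $r$. Taking a product avoids these three steps.

Our last step, which bounds a geometric mean and absorbs a fraction of the quantity being estimated, is standard. Correa, Schulz, and Stier-Moses [2008] use such a step in their proof of the 4/3 bound for selfish routing. Foos, Held, and Spitzley [2023] complete a square for cost-distance Steiner trees much as we do in Section 3.2. Our contribution is the product inequality (2.4) and its use for one or several overlays.

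## 2. Performance Analysis for a Single Overlay

### 2.1 The composite heuristic

We make the same two assumptions as BMM.

**Feasible completion (with multiplier $\lambda=1$).** For each $y\in Y$, some $x\in X$ satisfies $x\ge y$ and $a(x-y)\le Z_B(a)$.

**Subproblem guarantees.** We can solve the base and overlay subproblems within factors $\rho_B\ge1$ and $\rho_O\ge1$, and can complete any $y\in Y$ at a cost $a(x-y)\le\rho_BZ_B(a)$. (BMM state the last condition after their inequality (2.1).) Let $\rho=\rho_O/\rho_B$.

The **Base Upgrading (BU)** heuristic solves the base subproblem with costs $c$ and sets $y=x$, which is feasible because $X\subseteq Y$. The **Overlay Completion (OC)** heuristic solves the overlay subproblem with costs $c$ and completes the solution. The **composite heuristic** returns the cheaper result, whose cost we denote by $Z^{Comp}$.

### 2.2 Upper and lower bounds

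The BU solution costs $cx$, and the OC solution costs $ax+by=a(x-y)+cy$. Hence

$$Z^{Comp}\le\rho_BH,\qquad\text{where } H=\min\{Z_B(c),\ Z_B(a)+\rho Z_O(c)\}. \tag{2.1}$$

Bounding the two terms of the objective (1.1) separately gives

$$Z^*\ge Z_B(a)+Z_O(b). \tag{2.2}$$

### 2.3 Problems with proportional costs

#### 2.3.1 The heuristic bound

Let $D=H-Z_B(a)$, which is nonnegative because $c\ge a$. The first term in the minimum defining $H$ gives $Z_B(a)=(1-q)Z_B(c)\ge(1-q)H$. The second term bounds $D$ directly. Thus

$$D\le qH\qquad\text{and}\qquad D\le\rho Z_O(c). \tag{2.3}$$

Multiply these inequalities. Since $qZ_O(c)=Z_O(b)$, the cost ratio disappears:

$$D^2\ \le\ \rho H\,Z_O(b)\ \le\ \Bigl(Z_O(b)+\frac{\rho H}{4}\Bigr)^2. \tag{2.4}$$

The second inequality is $4uv\le(u+v)^2$. Taking square roots, adding $Z_B(a)$, and using (2.2), we obtain

$$H\le Z^*+\frac{\rho}{4}H. \tag{2.5}$$

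For $\rho\le2$, this gives $Z^{Comp}\le\rho_B\frac{4}{4-\rho}Z^*$. If $\rho>2$, then $\rho_O/2$ exceeds $\rho_B$, and so it too is a valid guarantee for the base and completion methods. With that guarantee the ratio $\rho$ equals 2, and the bound just proved reads $Z^{Comp}\le\rho_OZ^*$. We have proved BMM's main theorem.

**Theorem 1 (BMM):**
*Under the assumptions of Section 2.1, every instance of [P] with proportional costs satisfies*

$$Z^{Comp}\ \le\ \begin{cases}\rho_B\,\dfrac{4}{4-\rho}\,Z^* & \text{if }\rho\le2,\\[2mm] \rho_B\,\rho\,Z^* & \text{if }\rho>2.\end{cases}$$

For example, let $X$ consist of the connected spanning subgraphs of a graph, and $Y$ of the edge sets that connect given primary nodes. Adding a minimum spanning tree (MST) completes any overlay solution, and $\rho_B=1$. With two primary nodes, the overlay subproblem is a shortest path problem and the guarantee is 4/3. With more primary nodes, a Steiner tree method with $\rho_O\le2$ gives $4/(4-\rho_O)$.

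The proof also explains the threshold at $\rho=2$. For $H>0$, equality throughout (2.3) and (2.4) requires $qH=D=\rho H/2$, and hence $q=\rho/2$. Since $q<1$, this is possible only if $\rho<2$. In that case it gives $r=2/(2-\rho)$, the ratio that BMM find by differentiation.

#### 2.3.2 The linear programming bound

Relax $X$ and $Y$ to polyhedra in $\mathbb R^m_+$, and let $Z^{LP}$, $Z_B^{LP}$, and $Z_O^{LP}$ be the resulting optimal values. Suppose that

$$Z_B(g)\le\theta_BZ_B^{LP}(g)\quad\text{and}\quad Z_O(g)\le\theta_OZ_O^{LP}(g)\qquad\text{for all }g\ge0, \tag{2.6}$$

where $\theta_B,\theta_O\ge1$, and let $\theta=\theta_O/\theta_B$. Applying (2.1) with exact methods, followed by (2.6), gives

$$Z^*\le\theta_B\min\{Z_B^{LP}(c),\ Z_B^{LP}(a)+\theta Z_O^{LP}(c)\}.$$

As before, $Z^{LP}\ge Z_B^{LP}(a)+Z_O^{LP}(b)$. These are (2.1) and (2.2) with the quantities renamed. Beyond those two inequalities, Section 2.3.1 used only that the subproblem values are nonnegative and scale with the cost vector. LP values have both properties, so the same proof gives the next result.

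**Theorem 2 (BMM):**
*If [P] has proportional costs, has the feasible completion property with $\lambda=1$, and satisfies (2.6), then*

$$Z^*\ \le\ \begin{cases}\theta_B\,\dfrac{4}{4-\theta}\,Z^{LP} & \text{if }\theta\le2,\\[2mm] \theta_B\,\theta\,Z^{LP} & \text{if }\theta>2.\end{cases}$$

## 3. Uncapacitated Network Design

In the **uncapacitated network design (UND)** problem, we buy edges of an undirected graph at fixed costs $a\ge0$. We then route each of $K\ge1$ commodities from its origin to its destination on the purchased edges. We assume that commodity $k$ has routing costs $(r_k-1)a$, where $r_k\ge1$. These proportional costs are **uniform** if all $r_k$ equal one value $r$, and **commodity-dependent** in general.

In the **connected** version, the design must be a connected spanning subgraph. In the **unrestricted** version, it need only join each origin to its destination.

Let $B$ be the least fixed cost of a feasible design, that is, the MST value or the Steiner forest value. Let $S_k$ be the length of a shortest path for commodity $k$ under $a$, and put $R_k=(r_k-1)S_k$ and $R=\sum_kR_k$. Bounding fixed and routing costs separately gives

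$$Z^*\ge B+R. \tag{3.1}$$

### 3.1 Two versions of the composite heuristic

Start with a feasible design $F$ whose fixed cost is at most $A=\alpha B$, where $\alpha\ge1$. In the connected version we may take an MST, with $\alpha=1$.

BMM's **recursive** composite heuristic adds the commodities one at a time and always retains $F$. For commodity $k$, it takes the cheaper of two options:

- Use a shortest path in the current design. Since that design contains $F$, this adds at most $(r_k-1)A$.
- Buy and use a shortest path in the whole graph. This adds at most $r_kS_k$.

The final cost is therefore at most $A+D$, where

$$D=\sum_kd_k,\qquad d_k=\min\{(r_k-1)A,\ r_kS_k\}. \tag{3.2}$$

For connected problems with uniform costs, BMM's **simultaneous** composite heuristic makes one choice for all commodities. It either routes them all on the MST, or buys all their shortest paths and completes the design with MST edges. Its cost is at most $A+D$, where now

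$$D=\min\Bigl\{(r-1)KA,\ r\sum_kS_k\Bigr\}. \tag{3.3}$$

### 3.2 UND problems with proportional costs

We multiply as in Section 2.3.1. The first term defining $d_k$ gives $r_kd_k\le(r_k-1)(A+d_k)$, and the second then gives

$$d_k^2\le r_kd_kS_k\le R_k(A+d_k).$$

By the arithmetic–geometric mean inequality, $2\mu d_k\le\mu^2R_k+A+d_k$ for every $\mu>0$. The coefficients do not depend on $r_k$, so summing over the commodities yields

$$(2\mu-1)D\le\mu^2R+KA. \tag{3.4}$$

For the quantity $D$ in (3.3), the same calculation with $KA$ and $\sum_kS_k$ in place of $A$ and $S_k$ gives (3.4) directly.

Now take $\mu=\alpha+\sqrt{\alpha^2+\alpha(K-1)}$, so that $\mu\ge2\alpha$ and $\mu^2=\alpha(K+2\mu-1)$. Adding $(2\mu-1)A$ to (3.4), we obtain

$$(2\mu-1)(A+D)\le\mu^2(B+R). \tag{3.5}$$

By (3.1), the right-hand side is at most $\mu^2Z^*$. If the base and shortest path subproblems have exact LP relaxations, then $Z^{LP}\ge B+R$ as well, and $Z^*\le A+D$ always holds. Finally, $\alpha=1$ gives $\mu=1+\sqrt K$. These observations prove the following theorem.

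**Theorem 3:**
*Consider a $K$-commodity UND problem with commodity-dependent proportional costs.*

*(i) In either version of the problem, and for any order of the commodities, the recursive composite heuristic started from an $\alpha$-approximate base design has performance ratio at most*

$$\gamma=\frac{\mu^2}{2\mu-1},\qquad\text{where }\mu=\alpha+\sqrt{\alpha^2+\alpha(K-1)}.$$

*(ii) In the connected version, started from an MST, this bound is*

$$1+\frac{K}{2\sqrt K+1}.$$

*It also holds for the simultaneous composite heuristic if costs are uniform. It bounds the ratio of $Z^*$ to $Z^{LP}$ if the base and shortest path subproblems have exact LP relaxations.*

Part (ii) contains BMM's Theorem 4 and their LP bound (3.3).

### 3.3 Comparison with the recursive overlay bounds

For commodity-dependent costs, BMM's Theorems 5 (with $\alpha=1$) and 8 give a guarantee $\rho_K$ that is computed stage by stage. Their formulas evaluate the recursion $\rho_0=\alpha$,

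$$\rho_L=\max_{t,s\ge0}\ \frac{\rho_{L-1}+\min\{\alpha t[1-(L-1)ts],\ (1+t)s\}}{1+ts},$$

in which $t$ stands for $r_L-1$. We check that $\gamma\le\rho_K$, so that Theorem 3 implies both results.

Put $t=1/(\mu-1)$, $S=\alpha/\mu$, and $z_L=1+LtS$, and note that $\alpha t=(1+t)S$. At $s=S/z_{L-1}$, both terms in the minimum equal $\alpha t/z_{L-1}$, and the denominator equals $z_L/z_{L-1}$. Hence $\rho_Lz_L\ge\rho_{L-1}z_{L-1}+\alpha t$. Summing over $L$ and substituting $\alpha K=\mu^2-\alpha(2\mu-1)$ gives

$$\rho_K\ \ge\ \frac{\alpha(1+Kt)}{1+KtS}\ =\ \frac{\mu^2(\mu-\alpha)}{(2\mu-1)(\mu-\alpha)}\ =\ \gamma.$$

The inequality can be strict. For $\alpha=1$ and $K=2$, we have $\gamma\approx1.522$ and $\rho_2\approx1.542$.

## 4. Concluding Remarks

Each theorem above comes from multiplying the two estimates of what a heuristic spends beyond the base solution. The cost ratio cancels, so no search for a worst ratio is needed, and overlays with different ratios can be added together.

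The proof also tolerates departures from proportionality. Suppose that $q_1c\le b\le q_2c$ with $0<q_1\le q_2\le1$. Then $Z_B(a)\ge(1-q_2)Z_B(c)$, which gives $D\le q_2H$ in (2.3). Also, $q_1Z_O(c)\le Z_O(b)$. Inequality (2.4), and with it the bound of Theorem 1, therefore holds with $\rho$ replaced by $\rho q_2/q_1$.

Our argument uses the same lower bound as BMM, which ignores the constraints $y\le x$. It therefore does not address their conjecture that the LP bound of 4/3 is not tight when the overlay is a path and the base is a spanning tree.
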